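# A short proof of existence for diagonal non-semicontinuous variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Zagatti on the existence of Lipschitz minimizers, with prescribed boundary values, of

$$\mathcal F(u)=\int_I f(x,u(x),u'(x))\,dx,$$

where $f:\overline I\times\mathbb R^d\times\mathbb R^d\to\mathbb R$ is continuous and not convex in the last variable. As in the original theorem, the convex envelope $\overline f$ is assumed to be a limit of $C^2$ integrands with growth of order $q>1$, diagonal Hessian in the last variable, separate monotonicity in the state, controlled mixed derivatives, and a flat direction at detached points. The proof compares the momentum of an approximate minimizer at two points, and needs neither second derivatives of minimizers nor strong compactness. For integrands of sum type satisfying a strict sign condition along a relaxed minimizer, it also removes the assumption that this minimizer is unique.

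**Mathematics Subject Classification.** 49J05, 49J45.

**Keywords and phrases.** Non semicontinuous functional, minimum problem, Euler–Lagrange equation.

## 1. Introduction

This paper concerns the minimization of

$$\mathcal F(u)=\int_I f(x,u(x),u'(x))\,dx$$

among maps in $W^{1,q}(I,\mathbb R^d)$ with given boundary values, $I$ being a bounded interval. The integrand is not convex in $u'$, so the Direct Method applies only to the relaxed functional $\overline{\mathcal F}$, whose integrand is the convex envelope $\overline f$. The task is to find a minimizer of $\overline{\mathcal F}$ along which $f=\overline f$.

For integrands of sum type that are linear or concave in $u$, this can be done with Lyapunov's theorem ([4, Chap. 16], [3]). Zagatti [7, Thm. 4.4] treated integrands whose envelope has a diagonal and separately monotone approximation, in the sense of Hypothesis 1 below. He adds $\frac12\epsilon_n^2|u'|^2+\epsilon_n\sigma\cdot u$ to the approximating integrands and shows that a limit of the resulting minimizers $u_n$ minimizes $\mathcal F$. After a uniform Lipschitz bound, his proof establishes that $u_n\in C^2$ and bounds the components of $u_n''$ from one side. It then deduces strong compactness, estimates the measure of the set where the Hessian degenerates, and concludes by Egorov's theorem.

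The later papers [8, 9], which we know from their abstracts, give further existence results, under an affinity condition on $\overline f$ with monotonicity in one component, and under superlinear growth. We know of no other proof of the theorem of [7].

We keep the approximating functionals of [7] and the standard Lipschitz bound, and replace all the subsequent steps by one comparison. Suppose that a uniform limit $u$ of the $u_n$ is differentiable at a point where $\overline f<f$. We find two points, one on each side and at least a fixed distance apart, between which a component of the momentum of $u_n$, taken with the appropriate sign, grows by at most $O(\epsilon_n^2)$. The Euler–Lagrange equation makes it grow at rate at least $\epsilon_n$, which is a contradiction. Hence $f=\overline f$ at *every* point of differentiability of $u$.

The perturbation, with its two scales $\epsilon_n$ and $\epsilon_n^2$, is Zagatti's idea. The use of optimality conditions for a convexified problem to exclude the flat parts of $\overline f$ is classical; see Aubert and Tahraoui [1, 2] and Raymond [6]. Our contribution is the two-point comparison in Proposition 4.3. Apart from basic real and functional analysis, the only result we quote is the semicontinuity theorem for convex integrands.

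Section 2 lists the hypotheses and Section 3 shows the mechanism in an example. The main theorem is proved in Section 4. In Section 5 we recover the result of [7] on functionals of sum type, without its uniqueness assumption.

## 2. Setting, hypotheses and notation

Let $I=\,]a,b[$ be bounded, let $Q_R=[-R,R]^d$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Subscripts $x,p,\xi$ denote partial derivatives, and $u_{n,i}$ is the $i$-th component of $u_n$.

Let $f=f(x,p,\xi)$ be continuous on $\overline I\times\mathbb R^{2d}$, and let $\overline f\le f$ be its convex envelope in $\xi$. Given $q\in\,]1,\infty[$ and $u_a,u_b\in\mathbb R^d$, we consider

$$\mathcal F(u)=\int_I f(x,u,u')\,dx,\qquad \overline{\mathcal F}(u)=\int_I \overline f(x,u,u')\,dx$$

on $\mathcal W=\{u\in W^{1,q}(I,\mathbb R^d):u(a)=u_a,\ u(b)=u_b\}$.

**Hypothesis 1.** There are a sequence $(\overline f^n)$ in $C^2(\overline I\times\mathbb R^{2d})$ and a vector $\sigma\in\{-1,0,1\}^d$ with the following properties. Items (ii)–(vii) hold on $I\times\mathbb R^{2d}$ for all $n$, with bounds independent of $n$.

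(i) $\overline f^n\to\overline f$ uniformly on compact subsets of $\overline I\times\mathbb R^{2d}$.

(ii) For some $\alpha>0$, $\beta\ge0$, $r\in[0,q[$ and $\gamma\in L^1(I)$,
$$\overline f^n\ge\alpha|\xi|^q-\beta|p|^r-\gamma(x),\qquad |\overline f^n_\xi|\ge\alpha|\xi|^{q-1}-\beta .$$

(iii) There are $\gamma_1\in L^1(I)$ and, for each $R>0$, a constant $D_R$ such that
$$|\overline f^n|,\ |\overline f^n_\xi|,\ |\overline f^n_p|\le\gamma_1(x)+D_R|\xi|^q\qquad\text{for }p\in Q_R.$$

(iv) The Hessian of $\overline f^n$ in $\xi$ is diagonal, with nonnegative entries.

(v) $\sigma_i\overline f^n_{p_i}\ge0$ for every $i$.

(vi) If $\sigma_i\ne0$, then at points where $\overline f^n_{\xi_i\xi_i}=0$ we have $\sigma_i\overline f^n_{x\xi_i}\le0$ and $\overline f^n_{p_j\xi_i}=0$ for all $j$.

(vii) For each $R>0$ there is $C_R\ge0$ such that, if $\sigma_i\ne0$, then at points where $\overline f^n_{\xi_i\xi_i}>0$ and $\xi\in Q_R$ we have
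$$|\overline f^n_{x\xi_i}|,\ |\overline f^n_{p_j\xi_i}|\le C_R\,\overline f^n_{\xi_i\xi_i}\qquad\text{for all }j.$$

(viii) For each $\delta>0$ there is $n_\delta$ such that, for $n\ge n_\delta$, at each point of $I\times\mathbb R^{2d}$ where $\overline f^n<f-\delta$ we have $\overline f^n_{\xi_k\xi_k}=0$ for some $k$ with $\sigma_k\ne0$.

**Remark 2.1.** Hypothesis 1 of [7] implies the one above. There, $\sigma_i=0$ when $\eta_i:=\inf\overline f^n_{\xi_i\xi_i}$ is positive, and otherwise $\sigma_i=\pm1$ records the direction of monotonicity in $p_i$. For the indices with $\sigma_i=0$, [7] thus also requires $\eta_i>0$ and the bounds in (vii). Our theorems need neither requirement.

**Remark 2.2.** We record three immediate consequences.

1. By (i), $\overline f$ is continuous and inherits the bounds on $\overline f^n$ in (ii) and (iii). Hence $\overline{\mathcal F}$ is finite and strongly continuous on $\mathcal W$, and $\overline{\mathcal F}\le\mathcal F\le+\infty$.
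2. By (iv), $\overline f^n$ is convex in $\xi$, and $\overline f^n_{\xi_i}$ depends on $\xi$ only through $\xi_i$.
3. By (vi) and (vii), if $\sigma_i\ne0$, $\xi\in Q_{R+1}$ and $w\in Q_R$, then
$$\sigma_i\Big(\overline f^n_{x\xi_i}+\sum_{j=1}^d\overline f^n_{p_j\xi_i}w_j\Big)\le C\,\overline f^n_{\xi_i\xi_i},\qquad C:=(1+dR)\,C_{R+1}.\tag{2.1}$$

**Definition 2.3** ([7, Def. 2.2]). Given any positive numbers $\epsilon_n\to0$, set

$$\overline{\mathcal F}^n(u)=\int_I\Big[\frac{\epsilon_n^2}{2}|u'|^2+\overline f^n(x,u,u')+\epsilon_n\,\sigma\cdot u\Big]dx,\qquad u\in\mathcal W\cap H^1(I,\mathbb R^d).$$

## 3. An example

Let $\sigma\in\{-1,1\}^d$, and let $h\in C^2(\overline I\times\mathbb R^d)$ be bounded below, with $\sigma_ih_{p_i}\ge0$ for all $i$. Consider

$$f=\sum_{i=1}^d|\xi_i^2-1|^3+h(x,p),\qquad \overline f=\sum_{i=1}^d\big((\xi_i^2-1)^+\big)^3+h(x,p).$$

Hypothesis 1 holds with $q=6$ and $\overline f^n=\overline f$.

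Take in particular $d=1$, $h=0$, $\sigma=1$, $I=\,]-1,1[$ and zero boundary values. Every $1$-Lipschitz element of $\mathcal W$ minimizes $\overline{\mathcal F}$. The minimizer $u_n$ of $\overline{\mathcal F}^n$ has momentum

$$\epsilon_n^2u_n'+\overline f_\xi(u_n')=\epsilon_nx.$$

While $u_n'$ crosses the flat interval $[-1,1]$, the left-hand side changes by only $2\epsilon_n^2$. For large $n$ the crossing therefore takes place on $[-\epsilon_n,\epsilon_n]$, and in the limit $u(x)=|x|-1$ it becomes a corner. Proposition 4.3 is the general form of this observation.

## 4. The existence result

We use the classical semicontinuity theorem in the following form (see [5, Thm. 3.23]).

**Lemma 4.1.** *Let $L$ be continuous on $\overline I\times\mathbb R^{2d}$ and convex in $\xi$, with $L\ge-\gamma_0(x)-c|p|^q$ for some $\gamma_0\in L^1(I)$ and $c\ge0$. Then $u\mapsto\int_IL(x,u,u')\,dx$ is sequentially weakly lower semicontinuous on $W^{1,q}(I,\mathbb R^d)$.*

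The next statement collects the standard facts about the convex problems (compare [7, Thm. 4.2]).

**Proposition 4.2.** *Assume (i)–(iv). Then each $\overline{\mathcal F}^n$ has a minimizer. Any sequence $(u_n)$ of such minimizers is bounded in $W^{1,\infty}$, and its uniform cluster points minimize $\overline{\mathcal F}$ on $\mathcal W$. Moreover, there are absolutely continuous maps $\psi_n$, the momenta, such that almost everywhere*

$$\psi_n=\epsilon_n^2u_n'+\overline f^n_\xi(x,u_n,u_n'),\tag{4.1}$$

$$\psi_n'=\epsilon_n\sigma+\overline f^n_p(x,u_n,u_n').\tag{4.2}$$

*Proof.* *Step 1.* On $\mathcal W$ we have $\|v\|_\infty\le|u_a|+(b-a)^{1-1/q}\|v'\|_q$. Since $\max\{r,1\}<q$, item (ii) gives

$$\overline{\mathcal F}^n(v)\ge\frac{\epsilon_n^2}{2}\|v'\|_2^2+\frac\alpha2\|v'\|_q^q-K$$

with $K$ independent of $n$. By Lemma 4.1, a minimizer $u_n$ exists. By (iii), the values of $\overline{\mathcal F}^n$ at the affine element of $\mathcal W$ are bounded. Thus $(u_n)$ is bounded in $W^{1,q}$, and hence in $L^\infty$.

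*Step 2.* For $\varphi\in C_c^\infty(I,\mathbb R^d)$, item (iii) allows us to differentiate $t\mapsto\overline{\mathcal F}^n(u_n+t\varphi)$ under the integral sign. This gives (4.1)–(4.2) in the sense of distributions. Both right-hand sides are bounded in $L^1$ by (iii). So $(\psi_n)$ is bounded in $W^{1,1}$, and hence in $L^\infty$.

Put $w_n=\overline f^n_\xi(x,u_n,u_n')$ and $w_n^0=\overline f^n_\xi(x,u_n,0)$. Convexity gives

$$|w_n^0|\le2\max_{|\xi|\le1}|\overline f^n(x,u_n,\xi)|,\qquad (w_n-w_n^0)\cdot u_n'\ge0 .$$

The first inequality and (i) bound $w_n^0$ uniformly. The second and (4.1) give $|w_n-w_n^0|\le|\psi_n-w_n^0|$. Hence $(w_n)$ is bounded in $L^\infty$, and by (ii) so is $(u_n')$.

*Step 3.* Let $u_n\to u$ uniformly along a subsequence. Then $u\in\mathcal W$ and $u_n\rightharpoonup u$ in $W^{1,q}$. By (i), $\overline{\mathcal F}^n-\overline{\mathcal F}\to0$ uniformly on subsets of $\mathcal W$ that are bounded in $W^{1,\infty}$. For every Lipschitz $v\in\mathcal W$, Lemma 4.1 therefore yields

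$$\overline{\mathcal F}(u)\le\liminf\overline{\mathcal F}(u_n)=\liminf\overline{\mathcal F}^n(u_n)\le\lim\overline{\mathcal F}^n(v)=\overline{\mathcal F}(v).$$

Such $v$ are dense in $\mathcal W$ and $\overline{\mathcal F}$ is strongly continuous, so $u$ minimizes $\overline{\mathcal F}$. $\square$

We now come to the two-point comparison. It uses no minimality.

**Proposition 4.3.** *Assume (i), (iv) and (vi)–(viii). Let $n$ run through an infinite set of indices, and let $u_n\to u$ uniformly, with $(u_n)$ bounded in $W^{1,\infty}(I,\mathbb R^d)$. Suppose that (4.1) holds with absolutely continuous maps $\psi_n$ satisfying*

$$\sigma_i\psi_{n,i}'\ge\epsilon_n\quad\text{a.e., whenever }\sigma_i\ne0.\tag{4.3}$$

*Then $f(x,u(x),u'(x))=\overline f(x,u(x),u'(x))$ at every $x\in I$ where $u$ is differentiable.*

*Proof.* Let $R>0$ bound $\|u_n'\|_\infty$, and let $C$ be as in (2.1). Suppose that $\zeta=u'(x_0)$ exists and that $\overline f<f$ at $(x_0,u(x_0),\zeta)$. By continuity there is $\delta\in\,]0,\frac12]$ such that $\overline f<f-2\delta$ at $(x_0,u(x_0),\xi)$ for all $\xi\in\zeta+Q_{2\delta}$. Set

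$$I_-=[x_0-2\rho,\,x_0-\rho],\qquad I_+=[x_0+\rho,\,x_0+2\rho].$$

Choose $\rho>0$ so small that $I_\pm\subset I$, that $2C\rho\le\delta$, and that the difference quotients of $u$ over $I_-$ and $I_+$ are at distance less than $\delta$ from $\zeta$. Then fix $n\ge n_\delta$ so large that

- (a) the mean values of $u_n'$ on $I_-$ and $I_+$ are at distance less than $\delta$ from $\zeta$;
- (b) $\overline f^n<f-\delta$ at $(x_0,u_n(x_0),\xi)$ for all $\xi\in\zeta+Q_{2\delta}$;
- (c) $\delta\epsilon_n<\rho$.

*Step 1: a flat direction at $x_0$.* There is an index $k$ with $\sigma_k\ne0$ such that

$$\overline f^n_{\xi_k\xi_k}(x_0,u_n(x_0),\xi)=0\qquad\text{whenever }|\xi_k-\zeta_k|\le2\delta .$$

Indeed, this derivative depends on $\xi$ only through $\xi_k$. If the claim failed, we could choose the coordinates of a point $\xi\in\zeta+Q_{2\delta}$ separately so that the derivative is nonzero for every $k$ with $\sigma_k\ne0$. This contradicts (b) and (viii).

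Put

$$v=\sigma_ku_{n,k},\qquad s=\sigma_k\zeta_k,\qquad A(x,t)=\sigma_k\overline f^n_{\xi_k}(x,u_n(x),\sigma_kte_k).$$

Then $A$ is nondecreasing in $t$, and $A(x_0,s+2\delta)=A(x_0,s-2\delta)$. By (4.1),

$$\sigma_k\psi_{n,k}(x)=\epsilon_n^2v'(x)+A(x,v'(x))\quad\text{a.e.}\tag{4.4}$$

*Step 2: moving away from $x_0$.* The function $A$ is nonincreasing in $x$ along every segment of slope $-C$ in the strip $I\times[-R-1,R+1]$. Indeed, it is Lipschitz along such a segment, and by (2.1) its derivative is almost everywhere

$$\sigma_k\Big(\overline f^n_{x\xi_k}+\sum_{j}\overline f^n_{p_j\xi_k}u_{n,j}'\Big)-C\,\overline f^n_{\xi_k\xi_k}\le0 .$$

Follow such a segment to the right from $(x_0,s+2\delta)$, and another to the left from $(x_0,s-2\delta)$, over a horizontal distance at most $2\rho$. Since $2C\rho\le\delta$, their ordinates stay in $[s+\delta,s+2\delta]$ and $[s-2\delta,s-\delta]$ respectively. Since $|s|\le R$, both segments lie in the strip. Using also the monotonicity in $t$, we get, for all $y\in I_-$ and $z\in I_+$,

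$$A(z,s+\delta)\le A(x_0,s+2\delta)=A(x_0,s-2\delta)\le A(y,s-\delta).\tag{4.5}$$

*Step 3: the two points.* By (a), there are $y\in I_-$ and $z\in I_+$ at which (4.4) holds and

$$v'(y)>s-\delta,\qquad v'(z)<s+\delta .$$

Then $A(z,v'(z))\le A(y,v'(y))$ by (4.5). Since $z-y\ge2\rho$, (4.3) and (4.4) give

$$2\rho\,\epsilon_n\le\sigma_k\big(\psi_{n,k}(z)-\psi_{n,k}(y)\big)\le\epsilon_n^2\big(v'(z)-v'(y)\big)<2\delta\,\epsilon_n^2 .$$

This contradicts (c). $\square$

**Theorem 4.4.** *Assume Hypothesis 1. Then $\mathcal F$ has a Lipschitz minimizer on $\mathcal W$. More precisely, every sequence $(u_n)$ of minimizers of the functionals $\overline{\mathcal F}^n$ has a uniform cluster point, and every such cluster point $u$ belongs to $\mathcal W\cap W^{1,\infty}(I,\mathbb R^d)$ and minimizes both $\overline{\mathcal F}$ and $\mathcal F$.*

*Proof.* By Proposition 4.2 and the Arzelà–Ascoli theorem, the minimizers $u_n$ exist and have a uniform cluster point, and any such point $u$ is a Lipschitz minimizer of $\overline{\mathcal F}$. Equation (4.2) and item (v) give (4.3). Since $u$ is differentiable almost everywhere, Proposition 4.3 yields

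$$\mathcal F(u)=\overline{\mathcal F}(u)\le\overline{\mathcal F}(v)\le\mathcal F(v)\qquad\text{for all }v\in\mathcal W.\qquad\square$$

The map considered in [7, Thm. 4.4] is a cluster point of $(u_n)$ in $W^{1,q}$, hence a uniform one. So Theorem 4.4 contains that result.

**Remark 4.5.** Strong convergence played no role above, but it can be recovered under the assumptions of [7]. Let $u_n\to u$ uniformly along a subsequence, and let $y<z$ lie outside a suitable null set.

If $\sigma_i\ne0$, define $v$ and $A$ as above with $k=i$. Then $v'(z)\ge v'(y)-C(z-y)$. Otherwise the monotonicity along segments in Step 2 would give $A(z,v'(z))\le A(y,v'(y))$, and (4.4) would contradict (4.3). So the functions $\sigma_iu_{n,i}+Cx^2/2$ are convex, and their derivatives converge almost everywhere.

If $\sigma_i=0$, assume as in [7] that (vii) holds for this index and that $\overline f^n_{\xi_i\xi_i}\ge\eta_i>0$ for all $n$. The computation of Step 2, applied to $\overline f^n_{\xi_i}(x,u_n(x),te_i)$ along both slopes $\pm C$, gives

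$$|u_{n,i}'(z)-u_{n,i}'(y)|\le C(z-y)+\eta_i^{-1}|\psi_{n,i}(z)-\psi_{n,i}(y)| .$$

Since $|\psi_n'|\le\gamma_1+\text{const}$, the $u_{n,i}'$ are equicontinuous, and so converge uniformly.

Bounded convergence now gives $u_n\to u$ in $W^{1,q}$, which recovers [7, Prop. 4.3].

## 5. Removing the global monotonicity in $u$

Item (v) served only to obtain (4.3). For functionals of sum type, a strict sign condition along one relaxed minimizer is enough.

**Hypothesis 2.** We have $f=g(x,\xi)+h(x,p)$, with $g$ continuous and $h$ of class $C^1$ on $\overline I\times\mathbb R^d$. All items of Hypothesis 1 except (v) hold for some $\sigma$ and a sequence $\overline f^n=\overline g^n(x,\xi)+h^n(x,p)$. In addition, $h^n_p\to h_p$ uniformly on compact subsets of $\overline I\times\mathbb R^d$.

**Theorem 5.1.** *Assume Hypothesis 2, and let $\overline u$ be a minimizer of $\overline{\mathcal F}$ on $\mathcal W$ such that*

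$$\sigma_ih_{p_i}(x,\overline u(x))>0\qquad\text{for all }x\in\overline I\text{ and all }i\text{ with }\sigma_i\ne0.$$

*Then $\overline u$ minimizes $\mathcal F$.*

This contains [7, Thm. 5.2], where the nonzero $\sigma_i$ are defined as the signs of $h_{p_i}(\cdot,\overline u)$ and the relaxed minimizer is assumed to be unique.

*Proof.* We single out $\overline u$ by the usual penalization, adding $|p-\overline u(x)|^2$ to the integrands of $\overline{\mathcal F}^n$ and $\overline{\mathcal F}$. This term is nonnegative, independent of $n$ and $\xi$, and continuous together with its gradient in $p$. The proof of Proposition 4.2 therefore applies. It gives minimizers $u_n$, bounded in $W^{1,\infty}$, which satisfy (4.1) and

$$\psi_n'=\epsilon_n\sigma+h^n_p(x,u_n)+2(u_n-\overline u).$$

Their uniform cluster points minimize $\overline{\mathcal F}(v)+\|v-\overline u\|_2^2$, whose only minimizer is $\overline u$. Hence $u_n\to\overline u$ and $\psi_n'-\epsilon_n\sigma\to h_p(\cdot,\overline u)$ uniformly, so (4.3) holds for large $n$. Proposition 4.3 gives $\mathcal F(\overline u)=\overline{\mathcal F}(\overline u)\le\inf_{\mathcal W}\mathcal F$. $\square$
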